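# AN $\Omega(n^{k-2/3})$ ORACLE LOWER BOUND FOR MAXIMIZING CURVED $k$-PARAMETER OBJECTIVES OVER MATROIDS

Claude

*Autonomous unpublished manuscript*

Let $M$ be a matroid on $n$ elements, given by an oracle, and let each element carry $k\ge2$ rational parameters, with $k$ fixed. We seek a base maximizing a function $g$ of the $k$ parameter sums. Suppose that $g$ is curved, that is, twice continuously differentiable near some point where the gradient is nonzero and the Hessian is positive definite on the tangent hyperplane. We prove that every exact algorithm, even a randomized one, needs $\Omega(n^{k-2/3})$ oracle calls in the worst case, and $\Omega(nm^{k-5/3})$ calls on matroids of rank at most $m$, where $64k\le m\le n$. This holds even if one call performs a whole run of the greedy algorithm. For convex $g$, $O(n^k)$ calls suffice. For convex curved $g$ and $k=2$, the bound on greedy runs is tight up to a constant factor. This case includes the four model objectives of Hassin and Tamir, taken over general matroids.

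**1. Introduction.** Let $M=(N,\mathscr F)$ be a matroid with $n$ elements and rank at most $m\le n$, and denote its set of bases by $\beta$. Each $i\in N$ carries a vector $w_i\in R^k$. Write $W(S)=\sum_{i\in S}w_i$. Given a real function $g$, consider

$$\max_{S\in\beta}\ g(W(S)).\tag{1.1}$$

Hassin and Tamir [HT] gave strongly polynomial algorithms for maximizing the following four objectives over $\beta$:

$$\Big(\sum_{i\in S}a_i\Big)^2+\Big(\sum_{i\in S}b_i\Big)^2,\qquad \sum_{i\in S}a_i+\prod_{i\in S}b_i,\qquad \prod_{i\in S}a_i+\prod_{i\in S}b_i,\qquad \prod_{i\in S}b_i\Big/\sum_{i\in S}a_i.\tag{1.2}$$

Numbers appearing in a product or a denominator are positive. After taking logarithms, these are cases of (1.1) with $k=2$ and $g$ convex. Hassin and Tamir also solved (1.1) in polynomial time for convex polynomials $g$ and any fixed $k$. We ask how small the degree of such a polynomial bound can be.

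When $g$ is convex, the maximum is attained at an extreme point of the convex hull of $\{W(S)\mid S\in\beta\}$. For $k=2$ there are $O(nm^{1/3})$ extreme points [D], and this order is attained [EP]. For general $k$, Onn [O] generates them by $O(n^{2k-2})$ runs of the greedy algorithm. The recent treatments in [HR, MW] give counts of the same order.

A large number of extreme points does not by itself make (1.1) hard. The ratio $\sum a_i/\sum b_i$, with $b_i>0$, is optimized by $O(\log n)$ greedy runs, using binary search over the critical values of [C]. We shall also see that for $k\ge5$ the extreme points can far outnumber the oracle calls needed for any convex $g$. Exponential oracle bounds are known for problems with an additional linear constraint [DKS]. We know of no published superlinear bound for (1.1) with $k$ fixed and $g$ convex.

Call $g$ *curved* if it is twice continuously differentiable near some point $w^*$ such that $\nabla g(w^*)\neq0$ and the Hessian at $w^*$ is positive definite on the hyperplane orthogonal to $\nabla g(w^*)$. The sum of $k$ squares is curved, and so are all the objectives in (1.2).

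Our main result, Theorem 3.5, is that for every curved $g$, every $k\ge 2$ and all $n\ge m\ge64k$, solving (1.1) exactly over general matroids requires at least

$$\frac{n}{3m}\Big(\frac{m}{64k}\Big)^{k-2/3}-1\tag{1.3}$$

oracle calls in the worst case. The calls may be independence tests, rank evaluations or complete greedy runs, and the algorithm may be randomized.

For each objective in (1.2), the number of greedy runs needed is therefore $\Theta(nm^{1/3})$. Finding one optimal base is, in the worst case, as hard as generating the whole hull. For fixed $k\ge3$ and convex curved $g$, the best exponent of $n$ lies between $k-2/3$ and $k$. We do not determine it.

To illustrate the approach, recall the usual adversary argument for matroid oracles [JK, DKS]. One deletes from a uniform matroid many bases, no two of them related by a swap, and then secretly restores one. With a convex objective, the restored base can be the unique optimum only if a hyperplane separates its vectors from the others. The best constructions known to us have $n^{k-1}e^{\Omega(\sqrt{\log n})}$ such sets of one size [T].

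We gain a power of $n$ by hiding flats instead of single bases. An element on the wrong side of the hyperplane is harmless if it is already spanned. The host matroid is built from point-line incidences, an idea due to Eppstein [EP]. Each parameter beyond the second contributes a further factor of $n$, as in Seidel's lifting of planar examples of separable sets (see [ED]). We must also make all the hidden bases optimal for one prescribed objective, and ensure that no call can test two of them.

In §2 we show how flats can be hidden. In §3 we construct the instances and prove (1.3). In §4 we give upper bounds, and show that the $O(n^4)$ bound of [HT] on the number of local solutions can be reduced to $O(nm^{1/3})$ and no further.

**2. Matroids and separated families.**

DEFINITIONS. A *greedy oracle* receives a linear order of $N$. It scans the elements in that order, keeps each one that preserves independence, and returns the resulting base. Its answer is determined by the ranks of the initial segments of the order. By placing a set $X$ first, one call yields a maximal independent subset of $X$. A lower bound for this oracle therefore holds for independence and rank oracles too.

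An algorithm knows $N$, $g$ and the vectors $w_i$. Only its oracle calls are counted.

Let $L$ be a matroid on $N$ with rank function $\rho$ and closure operator $\mathrm{cl}$, and let $r\ge2$. A family $Z$ of at least two independent $r$-sets of $L$ is *separated* if

$$\rho(\mathrm{cl}\,S\cap\mathrm{cl}\,S')\le r-2\quad\text{for all distinct }S,S'\in Z.\tag{2.1}$$

The closures are then distinct, and so $\rho(N)>r$.

Given $Y\subseteq Z$, call the flats $\mathrm{cl}\,S$, $S\in Y$, *excluded*. Let $M[Y]$ consist of the independent sets of $L$ of size less than $r$, together with those of size $r$ whose closure is not excluded.

The next theorem is a special case of Crapo's theory of linear subclasses [CR], applied to a truncation of $L$. We give a direct proof.

THEOREM 2.1. *If $Z$ is separated and $Y\subseteq Z$, then $M[Y]$ is a matroid of rank $r$. The rank of a set $X$ in $M[Y]$ is $r-1$ if $\mathrm{cl}\,X$ is excluded, and $\min\{\rho(X),r\}$ otherwise.*

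PROOF. Let $I$ be an independent set of $L$ of size $r-1$. Let $X$ be a set with $\rho(X)\ge r$ whose closure is not excluded. We claim that $I+x\in M[Y]$ for some $x\in X-I$.

By (2.1), at most one excluded flat contains $I$. Let $H$ be that flat if it exists, and let $H=\mathrm{cl}\,I$ otherwise. In both cases $X\not\subseteq H$. Choose $x\in X-H$. Then $I+x$ is independent in $L$ and lies in no excluded flat. This proves the claim.

The claim gives the augmentation axiom for sets of size $r-1$. For smaller sets the axiom is inherited from $L$. Since $M[Y]$ is closed under taking subsets, it is a matroid.

Taking $I\subseteq X$ in the claim shows that $X$ has rank $r$ whenever $\rho(X)\ge r$ and $\mathrm{cl}\,X$ is not excluded. The remaining cases follow from the definition. ■

THEOREM 2.2. *Let $Z$ be separated. Let $f$ be a function on the independent $r$-sets of $L$ such that $f(S)>f(S')$ whenever $S\in Z$ and $S'\notin Z$. Suppose that on each matroid $M_S=M[Z-\{S\}]$, $S\in Z$, an algorithm makes at most $T$ greedy calls and returns a base maximizing $f$ with probability at least $2/3$. Then $T\ge\frac23|Z|-1$.*

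PROOF. The set $S$ is the only member of $Z$ that is a base of $M_S$. Hence it is the unique optimum there.

Let $M_0=M[Z]$. By Theorem 2.1, the ranks of a set $X$ in $M_0$ and $M_S$ differ only if $\mathrm{cl}\,X=\mathrm{cl}\,S$. The initial segments of a linear order are nested, so those with $\rho(X)=r$ all have the same closure. Thus, for any one call, at most one $M_S$ answers differently from $M_0$.

Fix the random choices and run the algorithm on $M_0$, stopping it if it attempts more than $T$ calls. For all but at most $T$ members $S$ of $Z$, the run on $M_S$ is identical to this run. The common output is correct for at most one of them. So the algorithm succeeds on at most $T+1$ of the matroids $M_S$. Averaging over the random choices gives $T+1\ge\frac23|Z|$. ■

**3. The optimization model.** Put $d=k-1$. We first treat the objective

$$\Phi(S)=C(S)+\sum_{j=1}^dU_j(S)^2,\qquad C(S)=\sum_{i\in S}c_i,\quad U_j(S)=\sum_{i\in S}u_i^j.\tag{3.1}$$

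We shall evaluate $\Phi$ only on sets of one size $r$. We may therefore specify $C$ and $U_j$ as affine functions of the incidence vector of $S$. A constant term is absorbed by adding $1/r$ of it to the weight of every element.

Let $h\ge2$ be an integer, and set $q=h^3$ and $r=4d(q-1)+2$. We use the grid of Elekes [EL],

$$P=\{1,\dots,h\}\times\{0,\dots,2h^2-1\}.$$

Write each $t\in\{0,\dots,q-1\}$ as $t=\sigma_t+h\tau_t$, with $0\le\sigma_t<h$ and $0\le\tau_t<h^2$. The line

$$\ell_t=\{(x,y)\in P\mid y=\sigma_tx+\tau_t\}$$

has exactly $h$ points, one for each $x$.

**Construction 1. The matroid $L$**

*Step 1.* For each point of $P$ create two *point elements*, called its twins. For $1\le j\le d$, $1\le s\le q-1$ and $1\le l\le4$, create two *switch elements* $e^+_{jsl}$ and $e^-_{jsl}$.

*Step 2.* For $0\le t\le q-1$ create a *block* of four slots $(t,1),\dots,(t,4)$. Join each point element to all four slots of every block $t$ whose line $\ell_t$ contains its point.

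*Step 3.* Join $e^+_{1sl}$ to the slot $(s-1,l)$, and $e^-_{1sl}$ to the slot $(s,l)$. Join each switch element with $j\ge2$ to a new *private* slot of its own.

*Step 4.* Let $L$ be the transversal matroid of this graph. A set of elements is independent if it can be matched to distinct slots.

The number of elements is $4q+8d(q-1)\le8kq$.

For $\mathbf t=(t_1,\dots,t_d)\in\{0,\dots,q-1\}^d$, define

$$X(\mathbf t)=\{e^+_{jsl}\mid s\le t_j\}\cup\{e^-_{jsl}\mid s>t_j\}.$$

This set has $r-2$ elements and a unique matching. The matching fills every block except block $t_1$, which it leaves empty. Hence two point elements complete $X(\mathbf t)$ to an independent set if and only if their points both lie on $\ell_{t_1}$.

For $p\in\ell_{t_1}$, let $S(\mathbf t,p)$ consist of $X(\mathbf t)$ and the twins of $p$. Let $Z$ be the family of these sets. Then

$$|Z|=q^dh=q^{k-2/3}.\tag{3.2}$$

THEOREM 3.1. *The family $Z$ is separated.*

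PROOF. Let $S=S(\mathbf t,p)$. An element outside $S$ that has a private slot can be added to $S$ without losing independence. The same is true of an element outside $S$ joined to block $t_1$: give it a slot of that block, and give the twins of $p$ two of the other three. Thus $\mathrm{cl}\,S$ contains no element of either kind.

Consequently, a matching of a subset of $\mathrm{cl}\,S$ can use only

(a) at most two slots of block $t_1$, and these only for the twins of $p$;

(b) the $4(q-1)$ slots of the other blocks;

(c) the $4(d-1)(q-1)$ private slots of members of $X(\mathbf t)$.

These numbers add up to $r$.

Let $S'=S(\mathbf t',p')\ne S$, and consider a matching of a subset of $\mathrm{cl}\,S\cap\mathrm{cl}\,S'$. It obeys the restrictions for both sets. If $t_1'\ne t_1$, it misses at least two slots of block $t_1'$, which were counted in (b). If $t'_1=t_1$ and $p'\neq p$, it uses no slot in (a). In the remaining case $t_j'\ne t_j$ for some $j\ge2$, and it misses at least four slots in (c). In every case its size is at most $r-2$. ■

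We now choose the weights. For a set $S$ of elements, define

$$v_{js}=\tfrac18\Big(|\{l\mid e^+_{jsl}\in S\}|+|\{l\mid e^-_{jsl}\notin S\}|\Big),\qquad V_j=\sum_{s=1}^{q-1}v_{js}.$$

These are affine functions of the incidence vector of $S$, and $0\le v_{js}\le1$. The switch elements of $S$ form the set $X(\mathbf t)$ exactly when $v_{js}=1$ for $s\le t_j$ and $v_{js}=0$ for $s>t_j$. In that case $V_j=t_j$.

For a point element $i$ at $(x,y)$, put

$$\xi_i=\frac1{hx-1},\qquad\eta_i=\frac{hy}{hx-1}.$$

If $(x,y)\in\ell_t$, then $hy-t=\sigma_t(hx-1)$, and so

$$\eta_i-t\xi_i=\sigma_t.\tag{3.3}$$

Let $\epsilon=(100q)^{-2}$. With sums over $i$ ranging over the point elements of $S$, set

$$U_1(S)=V_1+\epsilon\sum_i\xi_i,\qquad U_j(S)=V_j\quad(j\ge2),$$

$$C(S)=-\sum_{j,s}(2s-1)v_{js}+4\epsilon\sum_s(\sigma_s-\sigma_{s-1})v_{1s}-\sum_i\big(2\epsilon\eta_i+2\epsilon^2\xi_i^2\big).$$

THEOREM 3.2. *Every independent $r$-set $S$ of $L$ satisfies $\Phi(S)\le0$, with equality if and only if $S\in Z$.*

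PROOF. Expanding (3.1) gives $\Phi=\Phi_0+2\epsilon\Phi_1+\epsilon^2\Phi_2$, where

$$\Phi_0=\sum_j\Big(V_j^2-\sum_s(2s-1)v_{js}\Big),$$

$$\Phi_1=\sum_i(V_1\xi_i-\eta_i)+2\sum_s(\sigma_s-\sigma_{s-1})v_{1s},\qquad \Phi_2=\Big(\sum_i\xi_i\Big)^2-2\sum_i\xi_i^2.$$

For each $j$ we have the identity

$$V_j^2-\sum_s(2s-1)v_{js}=-\sum_sv_{js}(1-v_{js})-2\sum_{s<s'}(1-v_{js})v_{js'}.\tag{3.4}$$

Thus $\Phi_0\le0$. Equality holds exactly when each sequence $v_{j1},v_{j2},\dots$ consists of ones followed by zeros, that is, when the switch elements of $S$ form some $X(\mathbf t)$.

Suppose first that they do not. Since $64\Phi_0$ is an integer, $\Phi_0\le-1/64$. There are $4q$ point elements, and $0<\xi_i\le1$, $0\le\eta_i\le2q$ and $0\le V_1\le q$. Hence

$$\Phi_1\le8q^2+2qh\le9q^2,\qquad\Phi_2\le16q^2.$$

Therefore $\Phi\le-1/64+34q^2\epsilon<0$.

Suppose next that the switch elements form $X(\mathbf t)$. Then $S$ has exactly two point elements $i$ and $i'$, and by independence their points lie on $\ell_{t_1}$. By (3.3), the first sum in $\Phi_1$ equals $-2\sigma_{t_1}$. The second term telescopes to $2\sigma_{t_1}$, since $\sigma_0=0$. Hence $\Phi_0=\Phi_1=0$, and

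$$\Phi(S)=-\epsilon^2(\xi_i-\xi_{i'})^2.$$

Distinct points of $\ell_{t_1}$ have distinct values of $\xi$. So $\Phi(S)=0$ if $i$ and $i'$ are twins, and $\Phi(S)<0$ otherwise. ■

Next we increase the number of elements while keeping $r$ fixed.

LEMMA 3.3. *Let $L'$ be the direct sum of $\nu$ copies of $L$, and let $Z'$ be the union of the $\nu$ copies of $Z$. Then $Z'$ is separated, and there are weights for which Theorem 3.2 holds for $L'$ and $Z'$, with the same $r$.*

PROOF. Closures of sets from different copies meet only in loops. Together with Theorem 3.1, this gives (2.1).

Let $\kappa_i\in\{1,\dots,\nu\}$ be the copy containing element $i$, and let $c_i,u_i^j$ be its original weights. For a number $K$, replace $u_i^1$ and $c_i$ by

$$u_i^1+K\kappa_i\qquad\text{and}\qquad c_i-2Kr\kappa_iu_i^1-K^2r\kappa_i^2.$$

On an $r$-set $S$, this changes $\Phi$ by

$$2K\Big(\sum_{i\in S}\kappa_i\sum_{i\in S}u_i^1-r\sum_{i\in S}\kappa_iu_i^1\Big)-K^2\sum_{\{i,i'\}\subseteq S}(\kappa_i-\kappa_{i'})^2.$$

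If $S$ lies in one copy, both terms vanish. Otherwise the last sum is at least 1. For large $K$, all sets of the second kind therefore have negative value. ■

It remains to pass from $\Phi$ to an arbitrary curved objective.

LEMMA 3.4. *Let $g$ be curved at $w^*$, and let weights $c_i,u_i^j$ on $N$ and a positive integer $r$ be given. There is a nonempty open set of data $(w_i)_{i\in N}$ such that, for all $r$-sets $S$ and $S'$,*

$$\Phi(S)>\Phi(S')\quad\text{implies}\quad g(W(S))>g(W(S')).\tag{3.5}$$

*All the vectors $w_i$ may be taken arbitrarily close to $w^*/r$.*

PROOF. Let $Q$ be the Hessian at $w^*$. Choose a basis $z_1,\dots,z_d$ of the hyperplane orthogonal to $\nabla g(w^*)$ that is orthonormal for the form $\frac12Q$. Choose $z_0$ with $\nabla g(w^*)\cdot z_0=1$. For $\delta>0$, set

$$w_i=\frac{w^*}r+\delta\sum_ju_i^jz_j+\delta^2c_iz_0.$$

For an $r$-set $S$ we have $W(S)=w^*+\delta\sum_jU_j(S)z_j+\delta^2C(S)z_0$. By Taylor's formula,

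$$g(W(S))=g(w^*)+\delta^2\Phi(S)+o(\delta^2).$$

There are finitely many sets, so (3.5) holds for all small $\delta$. It requires only finitely many strict inequalities, and these survive a small change of the $w_i$. ■

THEOREM 3.5. *Let $k\ge2$, let $g$ be a curved function of $k$ variables, and let $n\ge m\ge64k$. There are distinct rational vectors $w_1,\dots,w_n$ with the following property. Any algorithm that solves (1.1) for these vectors with probability at least $2/3$, on every matroid of rank at most $m$, makes at least*

$$\frac{n}{3m}\Big(\frac m{64k}\Big)^{k-2/3}-1$$

*greedy calls in the worst case. For fixed $k$ and $m=n$, this is $\Omega(n^{k-2/3})$.*

PROOF. Let $h$ be the largest integer with $8kh^3\le m$. Then $h\ge2$ and $q=h^3\ge m/(64k)$. The matroid $L$ has at most $m$ elements, and $r\le m$.

Apply Lemma 3.3 with $\nu=\lfloor n/m\rfloor\ge n/(2m)$, and add loops of weight zero to reach $n$ elements. By (3.2), the resulting separated family satisfies

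$$|Z'|\ge\frac n{2m}\Big(\frac m{64k}\Big)^{k-2/3}.$$

Choose distinct rational vectors in the open set of Lemma 3.4. The function $f(S)=g(W(S))$ is larger on every member of $Z'$ than on every independent $r$-set outside $Z'$. Theorem 2.2 now gives the bound. ■

We return to the examples. The sum of $k$ squares is curved at every point other than the origin. The other three objectives in (1.2) correspond to

$$A+e^B,\qquad e^A+e^B,\qquad B-\log A.$$

The second has a positive definite Hessian. For the first, a tangent vector is $(-e^B,1)$, and the Hessian form takes the value $e^B$ on it. For the third, a tangent vector is $(A,1)$, and the value is 1.

All three are therefore curved at $w^*=(1,-1)$. Since Lemma 3.4 supplies an open set, we can make the original data $a_i,b_i$ rational, rather than their logarithms. For the cost/reliability ratio, this choice of $w^*$ gives positive costs and reliabilities in $(0,1)$.

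**4. Extensions and concluding remarks.**

4.1. *Upper bounds.* Let $g$ be convex on a convex set containing all $W(S)$, $S\in\beta$. We use two known facts for $k=2$. The convex hull of these points has $O(nm^{1/3})$ extreme points [D, EP]. If it has $p$ extreme points, a base for each of them can be found by $O(p)$ linear optimizations over $\beta$ [ES].

THEOREM 4.1. *Let $k$ be fixed and let $g$ be convex.*

(1) *Problem (1.1) can be solved with $O(n^k)$ rank evaluations.*

(2) *If $k=2$, $g$ is curved and $n\ge m\ge128$, then the optimal worst-case number of greedy calls is $\Theta(nm^{1/3})$, with or without randomization.*

PROOF. Part (2) follows from the two facts and Theorem 3.5.

For (1), consider the hyperplanes $\lambda\cdot w_i=\lambda\cdot w_{i'}$, where $w_i\ne w_{i'}$. As in [O], choose one $\lambda$ in each open cell of their arrangement. The greedy bases for these finitely many weightings attain all extreme points. If some vectors coincide, break ties by moving the vectors slightly, without reversing any strict inequality for a chosen $\lambda$.

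Each greedy base is determined by the ranks of sets of the form $\{i\mid\lambda\cdot w_i>\theta\}$, where $\theta$ equals none of the weights. These sets correspond to open cells of an arrangement of $n$ hyperplanes through the origin of the $(\lambda,\theta)$ space $R^{k+1}$. There are $O(n^k)$ such cells. Evaluate all these ranks, recover the greedy bases, and select the best. ■

Part (1) counts oracle calls only. It does not assert a running time of $O(n^k)$.

4.2. *The number of local solutions.* Following [HT], call a base a *local solution* if no single swap increases the objective. The tournament argument of [HT] gives $O(n^4)$ local solutions for the sum of two squares with distinct vectors. The correct order is $nm^{1/3}$.

THEOREM 4.2.

(1) *If $k=2$, $g$ is strictly convex on $R^2$ and the $w_i$ are distinct, there are $O(nm^{1/3})$ local solutions.*

(2) *If $k\ge2$ is fixed, $g$ is curved and $n\ge m\ge128(k-1)$, some instance with distinct vectors has $\Omega((nm^{1/3})^{k-1})$ local solutions.*

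PROOF. Let $S$ be a local solution in (1), and let $\lambda$ be a subgradient of $g$ at $W(S)$. A feasible swap changes $W(S)$ by some $v\ne0$. By strict convexity,

$$g(W(S))\ge g(W(S)+v)>g(W(S))+\lambda\cdot v.$$

Thus every swap strictly decreases the linear objective $\lambda\cdot W$. If another base maximized this objective, a symmetric swap with $S$ would improve it. So $S$ is the unique maximizer. Distinct local solutions therefore give distinct extreme points, and (1) follows from [D].

For (2), take the two-parameter matroid and weights from the proof of Theorem 3.5, before Lemma 3.4 is applied, with $\lfloor n/d\rfloor$ and $\lfloor m/d\rfloor$ in place of $n$ and $m$. Exclude no flats, so that every member of $Z'$ is a base of $M[\emptyset]$. Form the direct sum of $d$ copies of $M[\emptyset]$, and let the $j$th copy contribute only to $C$ and $U_j$.

Every base has $\Phi\le0$, with equality exactly when all $d$ parts belong to $Z'$. By (2.1), no swap leads from one member of $Z'$ to another. Hence every swap strictly decreases $\Phi$ at each of these $|Z'|^d$ bases. Lemma 3.4 carries the strict inequalities over to $g$. ■

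For the sum of squares, the argument in (1) applies in every dimension, so these local solutions give distinct extreme points. With $m=n$ there are $\Omega(n^{4(k-1)/3})$ of them. For $k\ge5$ this exceeds the $O(n^k)$ calls that suffice to find them all.

4.3. *The remaining gap.* For $k\ge3$ our upper and lower bounds differ by a factor of $n^{2/3}$. An algorithm meeting the lower bound for all convex $g$ would have a consequence in discrete geometry.

Take $n/2$ points in $R^k$, and consider their subsets of size $s$ that can be cut off by a hyperplane. Double every point, let $L$ be the free matroid, and let $r=2s$. The doubled subsets form a separated family $Z$. Each $S\in Z$ is the unique $r$-set maximizing some linear objective $\lambda_S\cdot W$. The convex function

$$g(w)=\max_{S\in Z}\ \lambda_S\cdot(w-W(S))$$

vanishes on the members of $Z$ and is negative on all other $r$-sets. By Theorem 2.2, an algorithm using $O(n^{k-2/3})$ calls would imply $|Z|=O(n^{k-2/3})$. For $k=3$ this is $O(n^{7/3})$, whereas the best bound known to us is $O(n^{5/2})$ [SST].

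4.4. *Other related models.* Our lower bound concerns exact optimization over general matroids given by an oracle. The objective values in Lemma 3.4 are very close to one another, so it does not limit approximation within a fixed ratio. Nor does it apply to graphic matroids, and the cost/reliability spanning tree problem itself may admit faster algorithms. Any method that solves that problem with $o(nm^{1/3})$ greedy runs must use more about graphs than the matroid axioms.
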